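# Moment Kernels by Finite Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment kernels compare two weighted automata through the moments of the counts of their $n$-grams. They rest on a theorem of Cortes and Mohri (2005): the $m$-th moment of the count of a string $x$ in a weighted automaton $A$ is obtained by composing $A$ with a fixed transducer, at cost $O(m|A||x|)$.

The known arguments for a bound of this order first count subsets of occurrences of $x$ and then convert these counts into powers. Overlapping occurrences require a separate construction.

We give a proof that needs none of these steps. The weight of a string read from any state of the transducer has a closed form, which is checked by one short induction. At the initial state, that closed form is the theorem.

**Keywords:** rational kernels, moment kernels, weighted automata, weighted finite-state transducers, finite differences

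## 1. Introduction

A speech recognizer typically returns a weighted automaton of competing transcriptions. Rational kernels (Cortes, Haffner, & Mohri, 2003) make it possible to classify such objects, for example by comparing their expected $n$-gram counts. Cortes and Mohri (2005) extended this approach to higher moments. Their main theorem (their Propositions 3 and 4) has two parts. For every string $x$ and every $m\ge1$, some transducer yields the $m$-th moment of the count of $x$ when composed with any weighted automaton $A$. Moreover, this takes $O(m|A||x|)$ time and space.

Their proof expands $N^m$ in binomial coefficients using Stirling numbers, and interprets $\binom Nk$ as the number of ways to choose $k$ occurrences of $x$. It then encodes these choices in a rational series and applies the Kleene–Schützenberger theorem. Strings that can overlap themselves form a second case. There, the small transducer is asserted to exist and is illustrated for $x=aba$ and $m=2$.¹

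The simplest complete route that we know from earlier work passes through the deterministic string-matching automaton for $x$, as in the study of patterns in Markov sources (Nicodème, Salvy, & Flajolet, 2002; Nuel, 2009, Theorem 5 and Proposition 7). One constructs that automaton and proves it correct, marks its counting transitions, extracts the factorial moments, and converts them to ordinary moments. Semiring methods (Li & Eisner, 2009) need a similar first step, to make the count additive over transitions. Taking the product of $m$ counting automata proves existence at once, but uses $(|x|+1)^m$ states and loses the complexity bound.

This paper proves the theorem from one observation: prepending a symbol to a string increases the count by one if the new string begins with $x$, and otherwise leaves it unchanged. The proof uses no Stirling identity, no enumeration of sets of occurrences, no string-matching automaton, and no theorem on rational series. It does not distinguish periodic from aperiodic strings.

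Our contribution is the invariant of Lemma 1 and the resulting proof. The transducer itself is essentially the general form of the one illustrated by Cortes and Mohri. Its overlap test also appears in the cluster method (Goulden & Jackson, 1979; Noonan & Zeilberger, 1999). Finite differences are classical (Graham, Knuth, & Patashnik, 1994), as is the idea of reading an automaton off a family of functions whose span is closed under left quotients (Berstel & Reutenauer, 2011).

One point of scope should be stated at the outset. Cortes and Mohri obtain their bound as the cost of a composition, whose result is an automaton representing the moment. We prove that bound for every $A$, and for acyclic $A$ we obtain the numerical value within the same bound. For cyclic $A$, numerical evaluation also involves solving linear systems. The original proof does not count this cost, and we do not claim that it is linear. Section 4.3 accounts for it.

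Sections 2 and 3 fix the notation. Section 4 contains the proof, and Section 5 applies the result to moment kernels.

## 2. Rational kernels

### 2.1. Weighted automata and transducers

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty string. A *weighted automaton* $A$ has a finite set of states $Q$, transitions carrying a label in $\Sigma\cup\{\epsilon\}$ and a real weight, initial weights $\lambda$, and final weights $\rho$. A path is *successful* if it leads from an initial state to a final state. Its weight is then the product of its initial, transition, and final weights. We write $[\![A]\!](u)$ for the sum of the weights of the successful paths labeled with $u$, and assume as usual that this sum is defined. The size $|A|$ is the number of states plus the number of transitions.

In a *weighted transducer* $T$, transitions also carry output labels, and $[\![T]\!](u,z)$ is the corresponding sum for input $u$ and output $z$. *Composition* and *output projection* satisfy

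$$[\![T\circ T']\!](u,v)=\sum_z[\![T]\!](u,z)\,[\![T']\!](z,v),\qquad [\![\Pi_2(A\circ T)]\!](z)=\sum_u[\![A]\!](u)\,[\![T]\!](u,z).\tag{1}$$

The *inverse* $T^{-1}$ exchanges input and output labels. Arithmetic operations are counted at unit cost.

### 2.2. Definition of rational kernels

A kernel $K$ over weighted automata is *rational* if, for some weighted transducer $T$,

$$K(A,B)=\sum_{u,v}[\![A]\!](u)\,[\![T]\!](u,v)\,[\![B]\!](v).\tag{2}$$

It is *positive definite symmetric* (PDS) if all of its Gram matrices are symmetric and positive semidefinite.

## 3. Kernels based on counts

Let $|u|_x$ be the number of occurrences of $x$ as a factor of $u$, overlaps included. The *$m$-th moment of the count* of $x$ in $A$, and the *moment kernel* for $n$-grams, are

$$c_m^A(x)=\sum_{u\in\Sigma^*}|u|_x^m\,[\![A]\!](u),\qquad K_m^n(A,B)=\sum_{|x|=n}c_m^A(x)\,c_m^B(x).\tag{3}$$

## 4. Algorithms

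Fix $m\ge1$ and a nonempty string $x=x_1y$, where $x_1$ is its first symbol.² We write $s\preceq u$ when $s$ is a prefix of $u$. The bracket $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise.

### 4.1. The counting transducer

Define polynomials $g_k$ by

$$g_0(N)=N^m,\qquad g_{k+1}(N)=g_k(N+1)-g_k(N).\tag{4}$$

Each difference lowers the degree, so $g_{m+1}=0$.

The transducer $T_m$ has $m|x|+1$ states. They are the initial state $(0,\epsilon)$ and the pairs $(k,s)$, where $1\le k\le m$ and $s$ is a suffix of $x$ with $0\le|s|<|x|$. We call $k$ the *level* of the state. The initial weight and all transition weights are $1$. There are three kinds of transitions:

- a *loop* at $(k,\epsilon)$ reading $a$, for every $a\in\Sigma$;
- a *step* from $(k,as)$ to $(k,s)$ reading the symbol $a$;
- a *jump* from $(k,s)$ to $(k+1,y)$ reading $x_1$, whenever $k<m$ and $s\preceq x$.

For $k\ge1$, the state $(k,\epsilon)$ is final with weight $g_k(0)$. The jump leaving $(0,\epsilon)$ outputs $x$, and all other transitions output $\epsilon$. Thus every successful path outputs $x$.³

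Let $W_{k,s}(u)$ be the total weight, final weights included, of the paths that read $u$ from $(k,s)$ to a final state.

**Lemma 1.** *For every state $(k,s)$ and every $u\in\Sigma^*$,*

$$W_{k,s}(u)=[s\preceq u]\;g_k(|u|_x).\tag{5}$$

**Proof:** We use induction on $|u|$, for all states at once. For $u=\epsilon$, both sides equal $[s=\epsilon]\,g_k(0)$. This includes $k=0$, since $g_0(0)=0$.

Assume (5) for $u$, and let $a\in\Sigma$. Since $|au|_x=|u|_x+[x\preceq au]$, Eq. (4) gives

$$g_k(|au|_x)=g_k(|u|_x)+[x\preceq au]\,g_{k+1}(|u|_x).$$

Multiply by $[s\preceq au]$. As $s$ is shorter than $x$, a string beginning with $x$ begins with $s$ exactly when $s\preceq x$. Hence

$$[s\preceq au]\,g_k(|au|_x)=[s\preceq au]\,g_k(|u|_x)+[s\preceq x]\,[x\preceq au]\,g_{k+1}(|u|_x).\tag{6}$$

By the induction hypothesis, the first term on the right is $W_{k,\epsilon}(u)$ if $s=\epsilon$, is $W_{k,t}(u)$ if $s=at$, and is $0$ otherwise. This is the weight of the paths for $au$ that start with a loop or a step.

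The second term is $[s\preceq x]\,[a=x_1]\,W_{k+1,y}(u)$ if $k<m$, and is $0$ if $k=m$ because $g_{m+1}=0$. This is the weight of the paths that start with a jump. The two terms therefore add up to $W_{k,s}(au)$. □

**Proposition 1.** *For every weighted automaton $A$,*

$$[\![\Pi_2(A\circ T_m)]\!](x)=c_m^A(x),\tag{7}$$

*each side being defined whenever the other is.*

**Proof:** At the initial state, Lemma 1 reads $[\![T_m]\!](u,x)=|u|_x^m$. By (1) and (3), the two sides of (7) are the same sum, term by term. □

For example, let $x=aba$ and $m=2$, so that $g_1(N)=2N+1$ and $g_2(N)=2$. Apart from its loops, $T_2$ is the chain

$$(0,\epsilon)\xrightarrow{a}(1,ba)\xrightarrow{b}(1,a)\xrightarrow{a}(1,\epsilon)\xrightarrow{a}(2,ba)\xrightarrow{b}(2,a)\xrightarrow{a}(2,\epsilon)$$

with one more jump, from $(1,a)$ to $(2,ba)$. This is the additional transition in Figure 5 of Cortes and Mohri (2005). The string $ababa$ has two successful paths of weight $1$ and one of weight $2$, for a total of $4=|ababa|_{aba}^2$.

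### 4.2. Complexity

The transducer $T_m$ does not depend on $A$. As in the original theorem, it is built beforehand and stored lazily: the loops at a state are represented by a single transition matching any symbol.

**Proposition 2.** *For every weighted automaton $A$, the automaton $\Pi_2(A\circ T_m)$ representing $c_m^A(x)$ can be constructed in $O(m|A||x|)$ time and space. If $A$ is acyclic, the number $c_m^A(x)$ can be computed within the same bounds.*⁴

**Proof:** Each state of $T_m$ has one stored loop or step, and at most one jump. The stored size of $T_m$ is thus $O(m|x|)$, whatever the size of $\Sigma$.

The states of $A\circ T_m$ are the pairs of states of $A$ and $T_m$, with initial and final weights multiplied. Pair each transition of $A$ labeled with a symbol with each transition of $T_m$ reading that symbol. Copy each $\epsilon$-transition of $A$ once for each state of $T_m$, leaving that state unchanged. Since $T_m$ has no input label $\epsilon$, the successful paths of the result correspond bijectively to the pairs of successful paths with the same input, and their weights multiply. This constructs $A\circ T_m$, and hence its projection, in $O(m|A||x|)$ time and space. At most $|A|$ transitions output $x$, so spelling out these labels stays within the bound.

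Every successful path outputs $x$, so by Proposition 1 the total weight of the successful paths is $c_m^A(x)$. If $A$ is acyclic, so is $A\circ T_m$, and one pass in topological order computes this total in linear time. □

This completes the proof of the theorem of Cortes and Mohri.

### 4.3. Numerical evaluation for cyclic automata

Evaluating a moment is at least as hard as evaluating the total weight of an automaton. To see this, form $A'$ from $A$ by adding a new, sole initial state of weight $1$. Join it to each former initial state $q$ by a transition of weight $\lambda(q)$ labeled with a new symbol $\#$. Then $c_m^{A'}(\#)=\sum_u[\![A]\!](u)$.

A numerical $O(m|A||x|)$ algorithm for all cyclic automata would therefore sum the paths of an arbitrary weighted graph in linear time. We know of no such algorithm. The next proposition shows that the only additional cost is that of the linear system already used for this sum.

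For $a\in\Sigma\cup\{\epsilon\}$, let $M_a$ be the $Q\times Q$ matrix of the weights of the transitions labeled with $a$, and let $M$ be the sum of these matrices. Define $\overline M$ like $M$, with each transition weight replaced by its absolute value. We view $\lambda$ and $\rho$ as vectors, extended by zero.

**Proposition 3.** *Suppose that $A$ has no $\epsilon$-cycle and that $\overline M$ has spectral radius less than $1$. Then $c_m^A(x)$ can be computed with $O(m|A||x|)$ operations and the solution of $m+1$ linear systems, all with the same matrix $\mathrm{Id}-M$.*

**Proof:** Define $v_{k,s}(q)$ as a sum over the paths of $A$ from $q$ to a final state. A path labeled with $u$ contributes $W_{k,s}(u)$ times the product of its transition and final weights. The sum converges absolutely: the total absolute weight of the paths of length $L$ decays geometrically in $L$, while $W_{k,s}$ grows at most polynomially by Lemma 1. The same lemma gives $c_m^A(x)=\lambda^{\top}v_{0,\epsilon}$.

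Set $v_{m+1,y}=0$. Splitting off the first transition of each path gives

$$\begin{aligned}(\mathrm{Id}-M)\,v_{k,\epsilon}&=g_k(0)\,\rho+M_{x_1}v_{k+1,y},\\(\mathrm{Id}-M_\epsilon)\,v_{k,as}&=M_a\,v_{k,s}+[as\preceq x]\,M_{x_1}v_{k+1,y}.\end{aligned}\tag{8}$$

Solve these equations by decreasing level and, within a level, by increasing suffix length. There are $m|x|+1$ equations, and each right-hand side costs $O(|A|)$. The $m+1$ equations of the first kind have the invertible matrix $\mathrm{Id}-M$. Those of the second kind are triangular because $A$ has no $\epsilon$-cycle, so each is solved in $O(|A|)$ operations. □

## 5. Application to moment kernels

For a finite set of strings $X$, let $T_m^X$ be the disjoint union of the transducers $T_m$ for all $x\in X$. By Lemma 1, $[\![T_m^X]\!](u,z)=[z\in X]\,|u|_z^m$. Following Cortes and Mohri, take $X=\Sigma^n$ and $T=T_m^X\circ(T_m^X)^{-1}$. Then

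$$[\![T]\!](u,v)=\sum_{|x|=n}|u|_x^m\,|v|_x^m.\tag{9}$$

Substituting (9) in (2) gives $K_m^n(A,B)$ whenever the sums defining the moments converge absolutely. Thus $K_m^n$ is rational. It is PDS because (3) expresses it as a dot product.

## 6. Conclusion

The state $(k,s)$ of the counting transducer checks that the remaining input begins with $s$, and returns the $k$-th difference of $N^m$ at the remaining count. This description yields the correctness of the transducer through the single identity (6), whether or not occurrences overlap. The complexity bound then follows from counting at most two stored transitions per state.

## Notes

1. In that case, Cortes and Mohri define $U_k$ as the set of strings with at least $k$ occurrences of $x$, and then use it as a series with coefficient $\binom{|u|_x}{k}$ at $u$. The regularity of the set does not by itself supply these multiplicities. The present proof does not use $U_k$.

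2. For $x=\epsilon$, we have $|u|_x=|u|+1$. Use the states $(k,\epsilon)$, $0\le k\le m$, with their loops, final weights $g_k(1)$, empty outputs, and a jump to the next level on every symbol when $k<m$. Eq. (4) gives $W_{k,\epsilon}(u)=g_k(|u|+1)$ by the same induction. The bounds hold with $|x|$ read as $1$.

3. If output labels must be single symbols, the first jump can be replaced by a chain with $|x|-1$ new states. Even these can be avoided, as follows. Build the underlying automaton for the reversal of $x$. Adding $m-k$ to every level maps the paths from $(0,\epsilon)$ to $(k,\epsilon)$ bijectively onto those from $(m-k,\epsilon)$ to $(m,\epsilon)$. The weights of strings are therefore unchanged if we instead give $(m-k,\epsilon)$ the initial weight $g_k(0)$, for $1\le k\le m$, and make $(m,\epsilon)$ the only final state, with weight $1$. On each successful path, the non-loop transitions ending at level $m$ now spell the reversal of $x$. Let these copy their input, let all others output $\epsilon$, and reverse the machine. The result is equivalent to $T_m$ and has the same numbers of states and transitions.

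4. Building $T_m$ directly takes $O(m^2+|x|^2)$ operations. For acyclic $A$, even this preprocessing fits within the bound. If $|x|>|A|$, the moment is $0$. Otherwise, the naive tests $s\preceq x$ cost $O(|x|^2)$, which is $O(|A||x|)$. Only the levels up to $\ell=\min(m,|A|)$ can be reached. Their final weights are read from the difference table of $0^m,\dots,\ell^m$, at cost $O(m\ell)$.

## References

Berstel, J., & Reutenauer, C. (2011). *Noncommutative rational series with applications*. Cambridge University Press.

Cortes, C., Haffner, P., & Mohri, M. (2003). Rational kernels. In *Advances in Neural Information Processing Systems 15*. MIT Press.

Cortes, C., & Mohri, M. (2005). Moment kernels for regular distributions. *Machine Learning, 60*, 117–134.

Goulden, I. P., & Jackson, D. M. (1979). An inversion theorem for cluster decompositions of sequences with distinguished subsequences. *Journal of the London Mathematical Society (2), 20*, 567–576.

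Graham, R. L., Knuth, D. E., & Patashnik, O. (1994). *Concrete mathematics* (2nd ed.). Addison-Wesley.

Li, Z., & Eisner, J. (2009). First- and second-order expectation semirings with applications to minimum-risk training on translation forests. In *Proceedings of EMNLP 2009*.

Nicodème, P., Salvy, B., & Flajolet, P. (2002). Motif statistics. *Theoretical Computer Science, 287*, 593–617.

Noonan, J., & Zeilberger, D. (1999). The Goulden–Jackson cluster method: Extensions, applications and implementations. *Journal of Difference Equations and Applications, 5*, 355–377.

Nuel, G. (2009). On the first $k$ moments of the random count of a pattern in a multi-states sequence generated by a Markov source. arXiv:0909.4071.
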